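# Minimax Optimal Importance Weighted Consensus for Non-Gaussian Distributed Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are split over $m$ machines, the local posteriors must be combined with little communication. Importance weighted consensus Monte Carlo (Liu, 2016) uses one broadcast and $O(n)$ likelihood evaluations per machine. For Gaussian local posteriors, it is asymptotically at least as accurate as $n$ draws from the global posterior. We remove the Gaussian assumption and determine the best accuracy that these resources allow. For local log-posteriors on $\mathbb R^d$ with smoothness $s>2$ and smoothness constant $L$, under concentration and moment conditions, our estimator has normalized mean squared error of order $L^2m^{1-s}n^{-1-2s/d}$. This rate is minimax optimal jointly in $n$, $m$ and $L$. For $d\ge2$, it is better by a factor $m$ than the rate of any method that evaluates all the likelihoods at shared points. We also find the number of machines beyond which one broadcast cannot attain this rate, and show that $d$ broadcasts always can.

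## 1 INTRODUCTION

Bayesian computation on a large dataset is limited mainly by the cost of evaluating the likelihood. Divide-and-conquer methods spread this cost over machines and leave a fusion center to estimate expectations under the product of the local posteriors.

Liu (2016) showed that sending likelihood values to the center is very effective, and proposed two estimators. *Method I* is consistent in general, while *Method II* is not. The main theorem of that paper concerns Gaussian local posteriors. It says that Method I has the asymptotic error of sampling from the global posterior, and that Method II does at least as well. This leaves open what can be achieved without Gaussianity, and how the answer depends on the number of machines.

We introduce *Method III*, which needs no more draws, likelihood evaluations or communication rounds than Method I. Put

$$V=\max\Big\{1,\ \frac{(L\sqrt m)^d}{(mn)^{s-1}}\Big\}.\tag{1}$$

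For $V\le n$, with a logarithmic side condition when $d=2s-2$, the normalized mean squared error of Method III is of order

$$L^2\,m^{1-s}\,(V/n)^{1+2s/d},$$

and no procedure with one broadcast has a better worst-case order. The corresponding quantity in Liu's theorem is $1/n$. Gaussians have $L=0$, and Method III is then exact. With $d$ broadcasts the factor $V$ disappears for every $m$, and further communication gives no further gain.

**Related Work** Early combination rules use only the local draws (Scott et al., 2013; Neiswanger et al., 2013). The recent regression method of Carlotti et al. (2026) is of this kind. It has a nonparametric rate in general and mean squared error of order $1/n$ for Gaussians. Fusion methods construct Monte Carlo samplers for the product (Dai et al., 2023; Chan et al., 2023; Pagani et al., 2026). Nemeth & Sherlock (2018) combine Gaussian process surrogates of the local log-posteriors with importance sampling, and Montagnani et al. (2026) use Taylor surrogates.

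For a single target, errors of smaller order than $1/n$ are well known (Delyon & Portier, 2016; Oates et al., 2017; Liu & Lee, 2017). The exponent $1+2s/d$, its attainment by interpolation plus Monte Carlo, and lower bounds by random bumps go back to Bakhvalov (1959); see Novak (1988). Holzmüller & Bach (2025) study optimal rates for the normalizing constant of a smooth log-density. Our contribution is the sharp dependence on the number of machines and on communication. In particular, we prove that every single-target method, when run on the global posterior, loses a factor $m$ if $d\ge2$.

We borrow two further ideas. Estimating an exponential by products of subsampled residuals underlies the Poisson estimator (Wagner, 1987) and its use with control variates in subsampling MCMC (Bardenet et al., 2017; Quiroz et al., 2021). Our consensus point is a higher-order version of the multi-resolution estimator of Salehkaleybar et al. (2021), with random levels as in Rhee & Glynn (2015). Salehkaleybar et al. also observed that locating a minimizer in one shot requires approximating the gradient everywhere, and our one-broadcast lower bound builds on this observation.

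**Outline** Section 2 recalls the setting and Liu's theorem. Section 3 gives the method and the matching bounds. Section 4 gives examples, and Section 5 concludes. The two theorems are proved in the Appendix.

## 2 BACKGROUND AND EXISTING METHODS

Machine $k\in\{1,\dots,m\}$, with $m\ge2$, holds a local posterior $f_k\propto e^{-U_k}$ on $\mathbb R^d$. It can evaluate $U_k$, and it has $n$ independent draws $x^k_i\sim f_k$. Normalizing constants are unknown. The global posterior is $f\propto e^{-U}$ with $U=\sum_kU_k$. We want $z_h=\mathbb E_f[h(x)]$ for a known function $h$.

**Existing Methods** Let $\hat f_k$ be the Gaussian fitted to the $k$-th sample, and let $\hat f\propto\prod_k\hat f_k$. Scott et al. (2013) form precision-weighted averages $\bar x_i$ of $x_i^1,\dots,x_i^m$. Liu (2016) broadcasts these points and uses self-normalized weights

$$w_i^{II}=\frac{\prod_kf_k(\bar x_i)}{\hat f(\bar x_i)},\qquad w_i^{I}=w_i^{II}\prod_k\frac{\hat f_k(x_i^k)}{f_k(x_i^k)}.$$

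Each machine evaluates its likelihood at most $2n$ times. Write $\mathrm{MSE}(\hat z_h)=\lim_n n\,\mathbb E(\hat z_h-z_h)^2$. Theorem 3.4 of Liu (2016), which builds on Henmi et al. (2007), states that for Gaussian $f_k$,

$$\mathrm{MSE}(\hat z_h^{II})\le\mathrm{MSE}(\hat z_h^{I})=\mathrm{var}_f(h).\tag{2}$$

Both methods spend $m$ evaluations on each of $n$ shared points. We will spend a bounded number of evaluations on each of order $mn$ points.

## 3 CONSENSUS WITH SCATTERED IMPORTANCE WEIGHTS

Fix $d\ge1$, $s>2$ and $K\ge1$. Positive constants $c,C$ depend only on $(d,s,K)$, and $C_p$ also depends on $p$. Write $G=\nabla U/m$ and $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$.

For $0\le L\le K$, let $\mathcal F(L)$ consist of the tuples of $C^1$ functions $(U_1,\dots,U_m)$ that satisfy the following conditions for some unknown $x_*$.

**(A1) Smoothness.** For every $k$ and $y$, some polynomial $T_y$ of degree at most $s$ satisfies $|\nabla(U_k-T_y)(x)|\le L|x-y|^{s-1}$ for all $x$.

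**(A2) Concentration.** With $r=|x-x_*|$, we have $(x-x_*)\cdot G(x)\ge r^2/K-Kr/\sqrt m$ for all $x$, and $|G(x)|\le K(r+1/\sqrt m)$ for $r\le1$.

**(A3) Heterogeneity.** $\frac1m\sum_k\mathbb E_{f_k}e^{|x-x_*|/K}\le K$.

The units are such that a local posterior has width of order one and the global posterior has width of order $m^{-1/2}$. The local modes may therefore lie $\sqrt m$ global standard deviations apart. Condition (A2) holds if $I/K\preceq\nabla^2U/m\preceq KI$, but it also allows several modes. Every tuple of Gaussians lies in $\mathcal F(0)$ for some $K$.

Integrating (A2) along rays gives $U(x)-U(x_*)\ge mr^2/(2K)-K\sqrt m\,r$ everywhere, and $U(x)-U(x_*)\le2K$ for $r\le m^{-1/2}$. Hence

$$f(x)\le Cm^{d/2}e^{-\sqrt m|x-x_*|}.\tag{3}$$

Both stages of the method use interpolation on a mesh that becomes coarser away from an anchor point $a$. Let $D=\binom{\lfloor s\rfloor+d}{d}$.

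**Lemma 3.1.** *For $a\in\mathbb R^d$ and $R>0$, there are nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $\mathbb R^d$, with $N_\ell\le2^{\ell d+1}$ cells, and operators $P_\ell=P_\ell^{a,R}$ with the following properties. On each cell of $\mathcal Q_\ell$, the function $P_\ell U_k$ is a polynomial computed from $D$ values of $U_k$. Under (A1), for $i=0,1$ and all $x$,*

$$|\nabla^i(U_k-P_\ell U_k)(x)|\le C_0L\,(R2^{-\ell})^{s-i}\Big\langle\frac{x-a}R\Big\rangle^{2s}.\tag{4}$$

*Here $C_0=C_0(d,s)$, and gradients are taken cell by cell.*

*Proof.* By rescaling, assume $a=0$ and $R=1$. Fix $D$ points of the unit cube that are unisolvent for polynomials of degree at most $s$. For a cube $Q$ with center $y$ and side $w$, let $I_Q$ denote interpolation at the rescaled points.

Normalize $T_y(y)=U_k(y)$, so that $|(U_k-T_y)(x)|\le L|x-y|^s$. The $i$-th derivatives of the Lagrange polynomials are at most $Cw^{-s}(w+|x-y|)^{s-i}$. Since $I_QT_y=T_y$, we get for all $x\in\mathbb R^d$

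$$|\nabla^i(U_k-I_QU_k)(x)|\le CL(w+|x-y|)^{s-i}.$$

Let $B_j=[-2^j,2^j)^d$ and $B_{-1}=\emptyset$. For $0\le j<\ell$, cut $B_j$ into $2^{(\ell-j)d}$ equal half-open cubes $Q$. Each nonempty set $Q\setminus B_{j-1}$ is a cell, on which we use $I_Q$. The last cell is $\mathbb R^d\setminus B_{\ell-1}$, on which we use $I_{B_\ell}$. These partitions are nested, and $N_\ell\le\sum_{j\le\ell}2^{(\ell-j)d}\le2^{\ell d+1}$.

On a cell with index $j<\ell$ we have $w=2^{2j+1-\ell}$, $|x-y|\le\sqrt d\,w$ and $2^j\le2\langle x\rangle$. On the last cell we have $w=2^{\ell+1}$, $y=0$ and $2^\ell\le2\langle x\rangle$. In both cases $w+|x-y|\le C2^{-\ell}\langle x\rangle^2$, which gives (4). □

Set $q=\lceil2d/(s-2)\rceil$. Let $J$ be the largest integer with $((4d+2)D+q)2^{Jd}\le n$, where $n$ is large enough that $J\ge0$. Put

$$b=2^{Jd}\asymp n,\qquad M=mb\asymp mn.$$

### 3.1 CHOICE OF THE CONSENSUS POINT

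For non-Gaussian factors, an average of local draws can miss the global posterior by order $\sqrt m$ standard deviations. We instead look for an approximate zero of $G$.

A *consensus step* takes anchors $a_1,\dots,a_m$ and scales $m^{-1/2}\le\tau\le R\le1$. Machine $k$ uses $P_\ell=P_\ell^{a_k,R}$. Define

$$e_\ell=L(R2^{-\ell})^{s-1},\qquad J'=\min\{\ell\ge J:e_\ell\le\tau\},\qquad\Lambda=\sum_{J<\ell\le J'}2^{\ell d/2}e_\ell.$$

Each machine independently draws $b$ pairs $(\ell,Q)$ with $J<\ell\le J'$ and $Q\in\mathcal Q_\ell$. A given pair has probability $\pi_\ell=2^{\ell d/2}e_\ell/(\Lambda N_\ell)$. The $i$-th pair of machine $k$ defines the field

$$\xi_{ki}(x)=\pi_\ell^{-1}\,\mathbf 1\{x\in Q\}\,\nabla(P_\ell U_k-P_{\ell-1}U_k)(x).$$

If $J'=J$, set $\xi_{ki}=0$. The machine reports $a_k$, $P_JU_k$ and these fields, at a cost of at most $4Db$ evaluations. With $\bar a=\frac1m\sum_ka_k$, the center forms

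$$\hat G=\frac1m\sum_k\nabla P_JU_k+\frac1M\sum_{k,i}\xi_{ki},\qquad F(x)=\frac{|\hat G(x)|}{\tau}+\Big\langle\frac{x-\bar a}R\Big\rangle^{4s}.$$

The consensus point $\hat x$ minimizes $F$ over the grid $(\tau/\sqrt d)\mathbb Z^d$. A minimizer exists because the penalty tends to infinity.

**Proposition 3.2.** *Assume (A1), (A2) and $\Lambda\le C\tau\sqrt M$. If $\frac1m\sum_k\mathbb E\langle(a_k-x_*)/R\rangle^p\le C_p$ for all $p$, then $\mathbb E\langle(\hat x-x_*)/\tau\rangle^p\le C_p'$ for all $p$.*

*Proof.* Fix $x$, condition on the anchors, and put $A_k=\langle(x-a_k)/R\rangle^{2s}$. The mean of $\hat G(x)$ telescopes to $\frac1m\sum_k\nabla P_{J'}U_k(x)$. By (4), this is within $C\tau\frac1m\sum_kA_k$ of $G(x)$.

Suppose $J'>J$. Then $e_{J'}>2^{1-s}\tau$, so $2^{J'd/2}\le C\Lambda/\tau$. Exactly one cell of each level contains $x$, so (4) gives

$$|\xi_{ki}(x)|\le C\Lambda2^{J'd/2}A_k\le C\tau MA_k,$$

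$$\mathbb E|\xi_{ki}(x)|^2\le C\sum_\ell\pi_\ell^{-1}e_\ell^2A_k^2\le C\Lambda^2A_k^2\le C\tau^2MA_k^2.$$

Thus $\sum_{k,i}\mathbb E|\xi_{ki}(x)/M|^p\le C_p\tau^p\frac1m\sum_kA_k^p$ for $p\ge2$.

For independent centered $Z_i$, the inequality of Rosenthal (1970) states that $\mathbb E|\sum Z_i|^p\le C_p[(\sum\mathbb E|Z_i|^2)^{p/2}+\sum\mathbb E|Z_i|^p]$. Applying it and then averaging over the anchors gives

$$\mathbb E|\hat G(x)-G(x)|^p\le C_p\tau^p\langle(x-x_*)/R\rangle^{2sp}.$$

Write $\alpha(x)=\langle(x-x_*)/\tau\rangle$. Let $W$ be the supremum over the grid of

$$\frac{|\hat G(x)-G(x)|}{\tau\,\alpha(x)^{1/4}\langle(x-x_*)/R\rangle^{2s}}.$$

For $p>4d$ we have $\mathbb EW^p\le C_p\sum_x\alpha(x)^{-p/4}\le C_p$. By Jensen's inequality, $Y=\langle(\bar a-x_*)/R\rangle$ also has bounded moments of all orders.

At a grid point within $\tau$ of $x_*$, (A2) gives $F\le C(1+W+Y^{4s})$. At any grid point, with $\zeta=\langle(x-\bar a)/R\rangle^{2s}$, it gives

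$$F\ge\frac{\alpha-1}K-K-W\alpha^{1/4}Y^{2s}\zeta+\zeta^2\ge\frac{\alpha-1}K-K-\frac14W^2Y^{4s}\alpha^{1/2}.$$

Comparing the two bounds yields $\alpha(\hat x)\le C(1+W+Y^{4s}+W^4Y^{8s})$. □

### 3.2 THE IMPORTANCE WEIGHTS

Given the final $\hat x$ and $\tau$, machine $k$ computes $\tilde U_k=P_J^{\hat x,\tau}U_k$. Define

$$r_k=m(\tilde U_k-U_k),\qquad u(x)=\langle(x-\hat x)/\tau\rangle,\qquad\eta=C_0Lm(\tau2^{-J})^s.$$

By (4), $|r_k|\le\eta u^{2s}$. Let $\Omega=\{\eta u^{2s}\le1/4\}$, and let $\tilde f$ be the probability density proportional to $\mathbf 1_\Omega\exp(-\sum_k\tilde U_k)$. On $\Omega$ we have $f\propto\tilde fe^{\bar r}$, where $\bar r=\frac1m\sum_kr_k$.

We estimate $e^{\bar r}-1$ at each point using at most $q$ machines. For $i\le b$ and $l\le m$, draw independent points $y_{il}$ from the density $\rho\propto u^{-d-1}$. For each $i$, draw independent uniform permutations $\sigma_{i1},\dots,\sigma_{iq}$ of $\{1,\dots,m\}$. Set

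$$\omega_{il}=\sum_{j=1}^q\frac1{j!}\prod_{t=1}^jr_{\sigma_{it}(l)}(y_{il}),\qquad v_{il}=\frac{\tilde f(y_{il})}{\rho(y_{il})}\,\omega_{il},\qquad S=\frac1M\sum_{i,l}|v_{il}|.$$

Each machine is assigned $qb$ evaluations. The points do not depend on the $\tilde U_k$, so they are sent in the same broadcast as $\hat x$. The estimator is

$$\hat z_h^{III}=\frac{\mathbb E_{\tilde f}[h]+\frac1M\sum_{i,l}v_{il}h(y_{il})}{1+\frac1M\sum_{i,l}v_{il}}\quad\text{if }S\le\tfrac12,\qquad\hat z_h^{III}=\mathbb E_{\tilde f}[h]\quad\text{otherwise}.\tag{5}$$

> **Algorithm 1** Method III
>
> **Input:** $s$, $L$, the budget $n$, and one draw $a_k\sim f_k$ on each machine.
>
> **Consensus:** Use one of two schedules.
>
> (a) *One broadcast.* Run one consensus step with $R=1$ and $\tau=V^{1/d}/\sqrt m$.
>
> (b) *$d$ broadcasts.* For $j=1,\dots,d$, run a consensus step with $R=m^{-(j-1)/(2d)}$ and $\tau=m^{-j/(2d)}$. If $j<d$, broadcast $\hat x$ as the next anchor of every machine.
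>
> **Reweighting:** Broadcast the final $\hat x$ and the assigned points $y_{il}$. Collect the $\tilde U_k$ and the residual values.
>
> **Output:** The estimate (5).

Each machine makes at most $4dDb+2Db+qb\le n$ evaluations.

### 3.3 NON-GAUSSIAN CASES

Define the rate

$$\mathcal R(\nu)=\frac{L^2m^{2-s}}{(1+m\nu)(1+\nu)^{2s/d}},\qquad\text{so that}\quad\mathcal R(\nu)\asymp L^2m^{1-s}\nu^{-1-2s/d}\ \text{ for }\nu\ge1.$$

**Theorem 3.3.** *Let $(U_k)\in\mathcal F(L)$, $m\ge2$ and $n\ge n_0(d,s,K)$. For schedule (a), put $\nu=n/V$ and assume $V\le n$; if $d=2s-2$, also assume $n\ge\log^2m$. For schedule (b), put $\nu=n$, with no further assumption.*

*(i) There is an event $\mathcal E$, with $\Pr(\mathcal E^c)\le C_p(mn)^{-p}$ for every $p$, such that for all $h\in L^2(f)$,*

$$\mathbb E\big[(\hat z_h^{III}-z_h)^2\,\mathbf 1_{\mathcal E}\big]\le C\,\mathcal R(\nu)\,\mathrm{var}_f(h).$$

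*(ii) If $|h(x)-z_h|\le H\langle\sqrt m(x-x_*)\rangle^K$ for all $x$, then*

$$\mathbb E(\hat z_h^{III}-z_h)^2\le C\,\mathcal R(\nu)\,H^2.$$

*(iii) If $L=0$, then $\hat z_h^{III}=z_h$.*

No smoothness of $h$ is required. For a fixed instance, $V=1$ once $n$ is large. Hence, with one broadcast, (2) improves to

$$\mathrm{MSE}(\hat z_h^{III})=0$$

for every instance in the class, Gaussian or not, and every $h$ of polynomial growth.

For the lower bounds, a procedure receives all $mn$ local draws and has unlimited randomness and computation. A query $(k,x)$ returns the value and all derivatives of $U_k$ at $x$. We consider three kinds of procedures.

- A *general* procedure makes at most $2mn$ adaptive queries, with unrestricted communication.
- A *one-broadcast* procedure is a general procedure with two phases. In each phase every machine works alone, possibly adaptively and with shared randomness, and then reports to the center. Between the phases, the center sends each machine a message. Messages may have any size.
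- A *pooled* procedure may query every machine at all $mn$ draws and at $2n$ further adaptively chosen points, and nowhere else.

Methods I and II are both one-broadcast and pooled. Any method that uses $2n$ evaluations of the global log-posterior and its derivatives is pooled.

**Theorem 3.4.** *Let $K\ge K_0(d)$, $0<L\le K$, $m\ge2$, $n\ge1$ and $h(x)=\sqrt m\,x_1$. For each procedure $\hat z_h$ there is an instance in $\mathcal F(L)$, with smooth strongly convex $U_k$ and with $H=1$ in Theorem 3.3(ii), on which*

$$\mathbb E(\hat z_h-z_h)^2\ \ge\ \begin{cases}c\,\mathcal R(n)&\text{if the procedure is general,}\\ c\,\mathcal R(n/V)&\text{if it is one-broadcast,}\\ c\,m\,\mathcal R(n)&\text{if it is pooled and }d\ge2.\end{cases}$$

Both schedules are therefore minimax optimal, already for the posterior mean. Apart from the logarithmic condition at $d=2s-2$, one broadcast attains the unrestricted rate when $mn\ge(L\sqrt m)^{d/(s-1)}$, that is, when $V=1$. It loses an unbounded factor whenever $V\to\infty$. If $d<2s-2$, then $V=1$ for all $m$ once $n\ge n_0$.

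### 3.4 FURTHER DISCUSSIONS

**Communication Cost.** Schedule (a) consists of an upload, a broadcast and a second upload, with $O(mnd)$ numbers in total. This is the pattern and the order of cost of Methods I and II. The messages do not depend on $h$.

**Computational Cost.** Our bounds count likelihood evaluations. The center must also minimize $F$, normalize $\tilde f$ and integrate $h$ against it. These tasks need no data or communication, and Theorem 3.4 grants unlimited computation to every competitor. Replacing $\mathbb E_{\tilde f}[h]$ in (5) by an average over $M'$ independent draws from $\tilde f$ adds $C\,\mathrm{var}_f(h)/M'$ to the bound in Theorem 3.3(i), because $\tilde f\le4f$ on $\mathcal E$. The method takes $s$ and $L$ as inputs. Its constants grow rapidly with $d$, so the results concern fixed dimension.

**Random Permutation.** Liu (2016) observed that $mn$ local draws give only $n$ consensus points, and found little benefit in permuting the draws. By Theorem 3.4, no reweighting of those $n$ points attains the optimal rate when $d\ge2$. Method III gains the factor $m$ by permuting the machines that evaluate each point.

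## 4 EXAMPLES

The two models in Liu's experiments satisfy our assumptions. Indeed, suppose each $U_k$ has bounded derivatives of every order at least three, and $x\cdot\nabla U_k(x)\ge a|x|^2-a'|x|$ for some $a,a'>0$. Then (A1)–(A3) hold for every integer $s\ge3$, with $x_*=0$ and with $K,L$ depending on the instance and on $s$. Method III can thus attain any prescribed polynomial rate in $n$.

### 4.1 GAUSSIAN MIXTURES

If the components of $f_k$ share a covariance matrix, then $U_k$ is a positive definite quadratic minus a log-sum-exp of affine functions. The latter has bounded derivatives of every positive order, so the conditions hold. Liu's experiments show that Method II is inconsistent on this model.

### 4.2 BAYESIAN PROBIT REGRESSION

With a Gaussian prior, $U_k$ is a positive definite quadratic plus convex terms $-\log\Phi(\pm x^\top\chi_\ell)$. The derivatives of $\log\Phi(t)$ of order at least three are the cumulants of $\mathcal N(t,1)$ conditioned to be positive. These laws are 1-strongly log-concave, so each such cumulant is bounded uniformly in $t$.

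Now let $N$ observations with bounded features be split evenly, and rescale the parameter by $\sqrt{N/m}$. Then $L=O((N/m)^{1-s/2})$. Whenever (A2) and (A3) hold in these units with a fixed $K$, we obtain

$$\mathcal R(n)=O\big(N^{2-s}\,m^{-1}\,n^{-1-2s/d}\big).$$

## 5 CONCLUSION

We extended the Gaussian guarantee for importance weighted consensus to smooth non-Gaussian posteriors, and replaced its $1/n$ error by the minimax rate in $n$, $m$ and $L$. With $d$ broadcasts the rate is determined for every $m$. With one broadcast our lower bound always holds, but we have not matched it when $V>n$, or when $d=2s-2$ and $n<\log^2m$.

## APPENDIX

### Proof of Theorem 3.3

If $L=0$, then (4) gives $r_k=0$, $\Omega=\mathbb R^d$ and $\tilde f=f$. This proves (iii), so assume $L>0$.

**Step 1: the consensus point.** We check that $\Lambda\le C\tau\sqrt M$ in every consensus step. We may assume $J'>J$.

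In schedule (a), $\tau=\max\{m^{-1/2},L(mn)^{-(s-1)/d}\}$, which is at most one for large $n_0$. Also $\tau\sqrt M\ge\sqrt b$ and $\Lambda=L\sum_{J<\ell\le J'}2^{\ell(d/2-s+1)}$. The inequality $e_{J'-1}>\tau$ implies both $J'\le C\log m$ and $2^{(J'-1)d}<mn$. There are three cases.

- If $d<2s-2$, then $\Lambda\le C$.
- If $d=2s-2$, then $\Lambda\le C\log m\le C\sqrt b$.
- If $d>2s-2$, then $\Lambda\le C2^{J'd/2}e_{J'}\le C\tau\sqrt M$.

In schedule (b), $e_\ell\le KR2^{-\ell}$, so $2^{J'}\le2KR/\tau$. Hence

$$\Lambda\le KR\sum_{0\le\ell\le J'}2^{\ell(d/2-1)}\le CR\,2^{J'(d-1)}\le C\tau(R/\tau)^d=C\tau\sqrt m.$$

By (A3), the initial anchors satisfy the hypothesis of Proposition 3.2. Applying that proposition once, or $d$ times, shows that $\Delta=\langle(\hat x-x_*)/\tau\rangle$ satisfies $\mathbb E\Delta^p\le C_p$ for all $p$.

**Step 2: the size of the residuals.** In both schedules the final $\tau$ satisfies $(\tau\sqrt m)^d=n/\nu$. Thus $\eta\asymp Lm^{1-s/2}\nu^{-s/d}$.

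We have $\nu\ge1$ and $\nu\ge n/(K\sqrt m)^d$, and so $\nu\ge(n/(K\sqrt m)^d)^{(s-2)/(2s)}$. It follows that

$$\eta\le Cm^{-(s-2)/4}n^{-(s-2)/(2d)}\le C(mn)^{-(s-2)/(4d)}.$$

For large $n_0$ this gives $\eta<1/4$, so $\Omega$ is a ball of positive radius. By the choice of $q$,

$$\eta^{2q}\le\frac CM,\qquad\eta^{2q+2}\le\frac{C\eta^2}M\cdot\frac n\nu\le C\mathcal R(\nu).\tag{6}$$

**Step 3: the event $\mathcal E$.** Since $\tau\ge m^{-1/2}$, we have $u(x)\le\Delta\langle\sqrt m(x-x_*)\rangle$. Also $\rho=c\,\tau^{-d}u^{-d-1}$. From (3) and Markov's inequality,

$$\mathbb E_fu^p\le C_p\Delta^p,\qquad\sup_x\frac{fu^p}\rho\le C_p\frac n\nu\Delta^{p+d+1},\qquad f(\Omega^c)\le C_p\eta^p\Delta^{2sp}.\tag{7}$$

Let $\mathcal E=\{f(\Omega)\ge1/2\}$, an event determined by $\hat x$. Then $\Pr(\mathcal E^c)\le2\,\mathbb Ef(\Omega^c)\le C_p\eta^p$ for all $p$. By Step 2, this gives the stated probability bound.

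Put $Z=\mathbb E_{\tilde f}e^{\bar r}\in[e^{-1/4},e^{1/4}]$. Then $\tilde fe^{\bar r}=Zf\mathbf 1_\Omega/f(\Omega)$. In particular, $\tilde f\le4f$ on $\mathcal E$.

The estimator (5) commutes with affine changes of $h$, so we may assume $z_h=0$. In Steps 4 and 5 we also assume $\mathbb E_fh^2=1$, and we condition on a value of $\hat x$ for which $\mathcal E$ holds. Let $\hat I$ be the numerator in (5).

**Step 4: bias.** For fixed $(i,l)$, the indices $\sigma_{i1}(l),\dots,\sigma_{iq}(l)$ are independent and uniform. Therefore $\mathbb E[\omega_{il}\mid y_{il}]=\sum_{j=1}^q\bar r(y_{il})^j/j!$. For $y_{il}\in\Omega$, evaluating all functions at $y_{il}$,

$$|\omega_{il}|\le\min\{0.3,\ 2\eta u^{2s}\},\qquad\big|\mathbb E[\omega_{il}\mid y_{il}]-(e^{\bar r}-1)\big|\le(\eta u^{2s})^{q+1}.\tag{8}$$

Since $z_h=0$, we have $\mathbb E_{\tilde f}[he^{\bar r}]=-Z\int_{\Omega^c}hf\,/f(\Omega)$. Cauchy–Schwarz and (7) give

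$$|\mathbb E\hat I|\le Cf(\Omega^c)^{1/2}+4\eta^{q+1}\mathbb E_f\big[|h|u^{2s(q+1)}\big]\le C\Delta^C\eta^{q+1}.$$

**Step 5: variance.** Let $X_{il}=v_{il}h(y_{il})$. By (7) and (8),

$$\mathbb EX_{il}^2\le64\eta^2\int\frac{f^2u^{4s}h^2}\rho\le C\Delta^C\eta^2\frac n\nu.$$

Terms with different $i$ are independent. Given the permutations, all terms are independent, with conditional means $\phi(\mathbf k_{il})$ that depend only on $\mathbf k_{il}=(\sigma_{it}(l))_{t\le q}$. These means satisfy $|\phi|\le8\eta\,\mathbb E_f[u^{2s}|h|]\le C\Delta^C\eta$.

For $l\ne l'$, the joint law of $(\mathbf k_{il},\mathbf k_{il'})$ is within total variation distance $q/m$ of the product of its marginals. Hence $|\mathrm{cov}(X_{il},X_{il'})|\le C\Delta^C\eta^2/m$. Summing, and using (6) and Step 4, we obtain

$$\mathbb E\hat I^2\le C\Delta^C\mathcal R(\nu).$$

The same variance calculation with $X_{il}=|v_{il}|$ gives $\mathrm{var}(S)\le C\Delta^C\mathcal R(\nu)$. By (8), $\mathbb ES\le0.3$. Chebyshev's inequality then gives $\Pr(S>1/2)\le C\Delta^C\mathcal R(\nu)$.

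If $S\le1/2$, then $|\hat z_h^{III}|\le2|\hat I|$. Otherwise $|\hat z_h^{III}|=|\mathbb E_{\tilde f}h|\le2$. The conditional mean squared error is therefore at most $C\Delta^C\mathcal R(\nu)$. Averaging over $\hat x$ proves (i).

**Step 6: the complement of $\mathcal E$.** Under the hypothesis of (ii), (3) gives $\mathrm{var}_f(h)\le CH^2$. From (5) we always have $|\hat z_h^{III}|\le3\sup_\Omega|h|$. On $\Omega$, by (6),

$$\langle\sqrt m(x-x_*)\rangle\le\sqrt m\,\Delta\,u(x)\le C\Delta\,\eta^{-q-1/(2s)}.$$

Cauchy–Schwarz and Step 3, with $p$ large, now give

$$\mathbb E\big[(\hat z_h^{III})^2\mathbf 1_{\mathcal E^c}\big]\le CH^2\eta^{-K(2q+1/s)}\Pr(\mathcal E^c)^{1/2}\le CH^2\eta^{2q+2}.$$

Together with (6) and (i), this proves (ii). □

### Proof of Theorem 3.4

We bound the risk averaged over a random instance.

**Step 1: the instances.** Let $\mathcal A$ be the first $\lceil m/2\rceil$ machines and $\mathcal B$ the rest. For integers $1\le g\le|\mathcal A|$ and $t\ge2$ chosen later, split $\mathcal A$ into $g$ blocks, each of size at least $m/(4g)$. Put

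$$\delta=\frac1{t\sqrt m},\qquad w=\tfrac14(16mn)^{-1/d}.$$

Fix a smooth nonzero $\psi\ge0$ supported in $(0,1)^d$. Fix a smooth $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two.

Let $\kappa=\kappa(d,s,K)>0$ be small. Draw independently $\theta$ uniform on $[0,1]^d$, $\beta$ uniform on $[0,\kappa Lw^{s-1}]^d$, and fair bits $\varepsilon_{aj}\in\{0,1\}$ for $a\le g$ and $j\in\mathbb Z^d$. Define

$$U_k(x)=\tfrac12\Big|x-\tfrac m{|\mathcal A|}\theta\Big|^2+\kappa L\delta^s\sum_j\varepsilon_{aj}\psi(x/\delta-j)\qquad(k\text{ in block }a),$$

$$U_k(x)=\tfrac12|x|^2-\tfrac m{|\mathcal B|}\,\beta\cdot(x-\theta)\,\chi\Big(\frac{x-\theta}w\Big)\qquad(k\in\mathcal B).$$

The estimates in Steps 1 and 2 hold for all $\varepsilon_{aj}\in[0,1]$.

Each perturbation of the quadratic has the form $\kappa L\lambda^s\varphi((x-x_0)/\lambda)$, where $\lambda\le1$ and $\varphi$ has derivatives up to order $\lfloor s\rfloor+1$ bounded by $C$. Taylor's theorem gives (A1) with constant $C\kappa L\le L$. For small $\kappa$, each perturbation and its Hessian are at most $1/4$ in norm. Thus $U_k$ is strongly convex, and $f_k$ is at most $e^{1/2}$ times a unit Gaussian density whose mean has norm at most $2\sqrt d$.

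Let $x_*=\theta+\beta$. Then (A3) holds for $K\ge K_0(d)$. Since $|\beta|<w$, the gradient of $\beta\cdot(x-\theta)\chi((x-\theta)/w)$ equals $\beta$ at $x_*$, and this gradient is $C\kappa$-Lipschitz. The bumps have gradient at most $C\kappa/\sqrt m$. Hence

$$|G(x)-(x-x_*)|\le C\kappa\big(|x-x_*|+m^{-1/2}\big),\tag{9}$$

which gives (A2).

**Step 2: the effect of one bit.** Under $f$, the variable $y=\sqrt m(x-x_*)$ has a potential $\Psi$ with $|\nabla\Psi(y)-y|\le C\kappa\langle y\rangle$, by (9). Its density is therefore at least $c$ on $[1,2]^d$. Integration by parts gives $\mathbb E_f\nabla\Psi=0$. With (3), this yields $|\mathbb E_fy|\le C\kappa\le1/2$.

Consequently $|h-z_h|\le\langle y\rangle$ everywhere, and $h-z_h\ge1/2$ on the window

$$\mathcal W=x_*+[1,2]^d/\sqrt m.$$

Call the bit $\varepsilon_{aj}$ *relevant* if its cell $\delta(j+[0,1)^d)$ lies in $\mathcal W$. There are at least $g(t-1)^d$ relevant bits. If block $a$ has $m_a$ machines, then for a relevant bit

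$$-\frac{\partial z_h}{\partial\varepsilon_{aj}}=m_a\kappa L\delta^s\,\mathbb E_f\big[(h-z_h)\psi(x/\delta-j)\big]\ge c\,\frac mg\,L\delta^st^{-d}.\tag{10}$$

**Step 3: reduction to counting.** Generate the local draws by rejection sampling. Propose from the Gaussian given by the quadratic part of $U_k$, and accept with probability $\exp(-\text{perturbation}-1/4)\in[1/2,1]$. Count each proposal as a query. This adds at most $2mn$ queries in expectation.

A query to a machine in $\mathcal A$ *exposes* the single bit on which its answer can depend. Queries to $\mathcal B$ expose none. Let $\mathcal G$ be generated by $\theta$, $\beta$, all random seeds and the exposed bits. The output is $\mathcal G$-measurable. Given $\theta$, $\beta$ and the seeds, the run is a decision tree on the bits, so given $\mathcal G$ the unexposed bits remain independent and fair. By Bessel's inequality,

$$\mathrm{var}(z_h\mid\mathcal G)\ge\sum_{\text{unexposed}}\big(\mathbb E[z_h(2\varepsilon_{aj}-1)\mid\mathcal G]\big)^2.$$

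Each relevant term is at least one quarter of the square of the right side of (10).

Suppose that, whatever the value of $t$, at most $\Gamma>0$ relevant bits are exposed with probability at least $1/2$. Choose $t=1+\lceil(2\Gamma/g)^{1/d}\rceil$. With probability at least $1/2$, at least $g(t-1)^d/2$ relevant bits then remain unexposed. The average risk is therefore at least

$$c\,gt^d\Big(\frac mgL\delta^st^{-d}\Big)^2\ \ge\ \frac{c\,L^2m^{2-s}}{(g+\Gamma)(1+\Gamma/g)^{2s/d}}.\tag{11}$$

**Step 4: general procedures.** There are at most $4mn$ queries in expectation. By Markov's inequality we may take $\Gamma=8mn$. With $g=|\mathcal A|$, (11) is at least $c\mathcal R(n)$.

**Step 5: pooled procedures.** Take $g=1$, so that all queries at one point together expose at most one bit. Given the past, each proposal falls in $\mathcal W$ with probability at most $m^{-d/2}\le1/m$. The expected number of proposals in $\mathcal W$, including the accepted draws, is thus at most $2n$. There are at most $2n$ further points. We may take $\Gamma=8n$, and (11) is at least $cm\mathcal R(n)$.

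**Step 6: one-broadcast procedures.** If $V=1$, Step 4 applies, so assume $V>1$. Compare the actual run with a *null run* that has the same $\theta$, bits and seeds, but $\beta=0$.

In the null run, the first-phase queries of $\mathcal B$, including all its proposals, are independent of $\theta$. The probability that one of them lies within distance $2w$ of $\theta$ is at most $4mn(4w)^d=1/4$. Outside this event the two runs have identical first phases and identical messages from the center. The machines in $\mathcal A$ then make the same queries in both runs, in both phases.

The null run is independent of $\beta$. Given $\theta$, any fixed point lies in the actual window $\mathcal W$ with probability at most

$$\frac{m^{-d/2}}{(\kappa Lw^{s-1})^d}\le\frac CV.$$

So the expected number of null-run queries of $\mathcal A$ in $\mathcal W$ is at most $Cmn/V$. By Markov's inequality, this number is at most $\Gamma=4Cmn/V$ with probability at least $3/4$. The actual run therefore exposes at most $\Gamma$ relevant bits with probability at least $1/2$.

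Put $\nu=n/V$ and $g=\min\{|\mathcal A|,\lceil m\nu\rceil\}$. Then $g+\Gamma\le C(1+m\nu)$ and $\Gamma/g\le C(1+\nu)$, so (11) is at least $c\mathcal R(n/V)$. □
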